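# On the limit and the convergence rate of the sparse possibilistic c-means algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutroumbas, Xenaki and Rontogiannis stated that the sparse possibilistic c-means (SPCM) algorithm always converges to a local minimum of its cost function. A data set of four points shows that this can fail. In this paper it is proved that the unmodified algorithm, with its own fuzzy c-means initialization and data-dependent parameters, converges linearly to a strict local minimum for almost every data set, under two conditions on the number of active points. The conditions hold almost surely for all large samples from any positive density with a finite fifth moment. For fixed parameters and randomly perturbed data, an iteration bound is also given that holds for all starting points and is logarithmic in the accuracy. The exponential dependence of the convergence rate on the dimension is shown to be unavoidable.

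## I. Introduction

Possibilistic clustering algorithms represent each of $m$ clusters by a vector $\theta_j$ and move these vectors, independently of one another, to regions where the data $x_1,\dots,x_N\in\mathbb R^l$ are dense. The sparse possibilistic c-means (SPCM) algorithm [2] does so by alternating minimization of

$$J_{SPCM}(U,\Theta)=\sum_{j=1}^m\sum_{i=1}^N\Big[u_{ij}\|x_i-\theta_j\|^2+\gamma_j(u_{ij}\ln u_{ij}-u_{ij})+\lambda u_{ij}^p\Big],\tag{1}$$

where $u_{ij}\in[0,1]$, $\gamma_j,\lambda>0$ and $0<p<1$. The last term forces distant points to have $u_{ij}=0$. Omitting it gives the algorithm PCM$_2$ of [3].

For PCM$_2$, subsequential convergence to a local minimum or a saddle point was shown in [4]. Koutroumbas, Xenaki and Rontogiannis [1, Theorem 2 and Lemma 7] asserted that the whole SPCM sequence converges to a strict local minimum, and gave no rate. Their Lemma 7, however, tests the Hessian form only on vectors close to the fixed point. The assertion is false, even with the recommended initialization and parameters (Example 1).

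Later work does not close this gap. Both algorithms are instances of mean shift. The results of Yamasaki and Tanaka [5] give convergence to a critical point under a Lipschitz gradient hypothesis, whereas the SPCM weights jump. Huang, Fu and Sidiropoulos [6] allow a jump, but only for constant weights, whose smooth pieces have no saddle points. The finiteness of the critical set of a Gaussian mixture, due to Wang and extended in [7], [8], applies to PCM$_2$ but does not say which critical point is reached. Saddle avoidance theorems [9], [10] exclude a null set of starting points for a fixed cost function. They do not apply to SPCM as specified, because its starting point and its cost function are computed from the same data.

In the present work the following results are proved.

- For almost every data set, SPCM with its own initialization converges linearly to a strict local minimum, provided that each cluster keeps more than $l$ points and stays clear of $2m(l+1)$ others (Theorem 2).
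- For samples from a positive density with a finite fifth moment, such as any nondegenerate Gaussian mixture, this conclusion holds almost surely for all large $N$, with no further hypothesis (Theorem 3).
- For fixed parameters, SPCM converges on every data set. After a Gaussian perturbation of relative size $\sigma$, with high probability every run has at most $(CN/\sigma)^{O(l)}\ln(1/\varepsilon)$ steps of relative length above $\varepsilon$. The parameters for which *every* start leads to a local minimum, on almost every data set, are determined exactly (Theorem 1).
- For all other parameters, the convergence factor can be exponentially close to 1 in $l$, even on perturbed data (Theorem 4).

The first two results exploit sparsity. Points that a cluster never reaches affect its initialization but not its iteration, so they play the role of a random start. The perturbation model is that of smoothed analysis [11], applied to k-means in [12].

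Section II describes the algorithm, Section III contains the convergence proof, and Section IV gives the lower bound. Section V concludes.

## II. The Sparse PCM (SPCM) algorithm

### A. Initialization in SPCM

SPCM starts from a fixed point $c_1,\dots,c_m$ of fuzzy c-means (FCM), taken here with the usual fuzzifier 2. Put $d_j(x)=\|x-c_j\|^2$ and $w_j=d_j^{-1}/\sum_kd_k^{-1}$, extended by continuity. The $c_j$ and the parameters $\gamma_j$ satisfy

$$\sum_iw_j(x_i)^2(x_i-c_j)=0,\qquad\sum_iw_j(x_i)\big(d_j(x_i)-\gamma_j\big)=0,\qquad j=1,\dots,m.\tag{2}$$

Any solution with positive $\gamma_j$ is allowed, including one with coincident centers. The algorithm sets

$$\theta_j^{(0)}=c_j,\qquad\lambda=\frac{K\min_j\gamma_j}{p(1-p)e^{2-p}},\qquad0<K<pe^{2(1-p)}.\tag{3}$$

The recommended values are $p=0.5$ and $K=0.9$.

### B. Updating of $\theta_j$'s and $u_{ij}$'s

The clusters evolve separately, so we drop $j$ and write $J(\mathbf u,\theta)$ for the cost of one cluster. Let

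$$u^{min}=\Big(\frac{\lambda(1-p)}\gamma\Big)^{1/(1-p)},\qquad R^2=\frac\gamma{1-p}\Big(-\ln\frac{\lambda(1-p)}\gamma-p\Big).$$

We assume $R^2>0$, as (3) guarantees.

The following facts are from [2] and [1, Section II]. For $d\ne R^2$, the function $u\mapsto ud+\gamma(u\ln u-u)+\lambda u^p$ has a unique minimizer $u(d)$ on $[0,1]$. It is $0$ if $d>R^2$. If $d<R^2$, it is the larger root of $d+\gamma\ln u+\lambda pu^{p-1}=0$ and lies in $(u^{min},1)$. At $d=R^2$ both $0$ and $u^{min}$ are minimizers, and SPCM takes $u^{min}$.

Implicit differentiation on $[0,R^2]$ gives

$$\chi(d):=-\frac{2d\,u'(d)}{u(d)}=\frac{2d}{\gamma-\lambda p(1-p)u(d)^{p-1}}.\tag{4}$$

The denominator is less than $\gamma$ and decreases to $(1-p)\gamma$. Hence this branch of $u$ extends analytically to a neighborhood of $[0,R^2]$. Also $\chi'\ge2/\gamma$, and the largest value of $\chi$ is

$$\kappa=\frac{2R^2}{(1-p)\gamma}.$$

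The recommended values give $\kappa>3$.

The *active set* is $A(\theta)=\{i:\|x_i-\theta\|\le R\}$. Put $\psi(v)=u(\|v\|^2)v$ and, summing over $A(\theta)$,

$$W(\theta)=\sum u(\|x_i-\theta\|^2),\qquad g(\theta)=\sum\psi(x_i-\theta),\qquad H(\theta)=\sum D\psi(x_i-\theta).$$

We write $g_B,H_B$ for the sums over a prescribed set $B$, using the analytic branch of $u$. Note that

$$D\psi(v)=u(\|v\|^2)\Big(I-\chi(\|v\|^2)\frac{vv^T}{\|v\|^2}\Big).\tag{5}$$

A *run* of SPCM starts from any $\theta^{(0)}$ with $A(\theta^{(0)})\neq\emptyset$ and iterates

$$u_i^{(t)}=u(\|x_i-\theta^{(t)}\|^2),\qquad\theta^{(t+1)}=M(\theta^{(t)}),\qquad M(\theta)=\theta+\frac{g(\theta)}{W(\theta)}.$$

Thus $M(\theta)$ is the weighted mean of the active points.

### C. Fixed points

Let $\Phi(\theta)=-\min_{\mathbf u}J(\mathbf u,\theta)=\sum_i\omega(\|x_i-\theta\|^2)$. Here $\omega=0$ on $[R^2,\infty)$, while $\omega=\gamma u-\lambda(1-p)u^p$ and $\omega'=-u$ on $[0,R^2]$. Consequently

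$$0\le\Phi(\theta)\le\gamma|A(\theta)|.\tag{6}$$

Off the spheres $\|x_i-\theta\|=R$ we have $\nabla\Phi=2g$ and $\nabla^2\Phi=-2H$.

A fixed point $z$ of $M$ is *regular* if it lies on none of these spheres and $H(z)$ is nonsingular. Then $DM(z)=I-H(z)/W(z)$, which is positive semidefinite by (5). There are two cases.

- If $H(z)\succ0$, then $z$ is a strict local maximum of $\Phi$ and the minimizing $\mathbf u$ is unique. Hence $(\mathbf u,z)$ is a strict local minimum of $J$, and we call $z$ a *regular minimum*. Its *convergence factor*, the largest eigenvalue of $DM(z)$, is less than 1. Convergence to it is therefore linear.
- Otherwise $\Phi$ takes larger values arbitrarily near $z$. Since the minimizing $\mathbf u$ is continuous there, $(\mathbf u,z)$ is not a local minimum of $J$.

*Example 1:* Let $X=\{-4,-3,3,4\}\subset\mathbb R$, $m=1$, $p=0.5$ and $K=0.9$. Then $\theta^{(0)}=0$, $\gamma=12.5$ and $R^2=(2-2\ln1.8)\gamma\approx10.3$. The active points are $\pm3$, so SPCM stays at $0$. But $\chi(9)\ge18/12.5>1$. Thus $H(0)<0$, and the limit is not a local minimum.

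## III. Convergence proof of the SPCM

Until item (D) below, the parameters are fixed and the data are rescaled so that $R=1$. The letters $C,c$ denote positive constants that depend only on $p$ and $\lambda/\gamma$ and may change from line to line. Fix a common Lipschitz constant $L\ge1/u^{min}$ of $u(\|\cdot\|^2)$, $\psi$ and $D\psi$ on the closed unit ball, independent of $l$. We write $A_t,W_t,g_t,\Phi_t$ for the values at $\theta^{(t)}$, and $s_t=\|\theta^{(t+1)}-\theta^{(t)}\|$.

The data are *$\sigma$-perturbed*, $0<\sigma\le1$, if the $x_i$ are independent Gaussian vectors with arbitrary means and covariance $\sigma^2R^2I$.

We establish four items.

- (A) Every run converges, and its active set is eventually constant.
- (B) On perturbed data, all nearly fixed points are quantitatively regular.
- (C) Regularity gives an explicit rate, and almost every start avoids the saddle points if enough points remain active.
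- (D) For almost every data set, the FCM initialization avoids any prescribed null set that does not depend on $2m(l+1)$ of the points.

#### 1) Proof of item (A)

*Lemma 1:* Along every run, $A_t\ne\emptyset$ and

$$\Phi_{t+1}-\Phi_t\ge W_ts_t^2=\|g_t\|s_t\ge\|g_t\|^2/N.\tag{7}$$

*Proof:* As $\theta^{(t+1)}$ is the weighted mean,

$$\sum_iu_i^{(t)}\|x_i-\theta^{(t+1)}\|^2=\sum_iu_i^{(t)}\|x_i-\theta^{(t)}\|^2-W_ts_t^2\le W_t.$$

So some point of $A_t$ remains active. The same identity gives $\Phi_{t+1}\ge-J(\mathbf u^{(t)},\theta^{(t+1)})=\Phi_t+W_ts_t^2$. Q.E.D.

*Lemma 2:* For every data set and every run, $\sum_ts_t<\infty$ and $A_t$ is eventually constant.

*Proof:* The first part follows the Łojasiewicz argument of [13]. From time 1 on, the iterates lie in the convex hull of the data. Let $\theta^*$ be an accumulation point, so that $\Delta_t=\Phi(\theta^*)-\Phi_t\downarrow0$. If some $\Delta_t=0$, the run is constant from then on. Assume therefore that all $\Delta_t>0$.

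For $\theta$ near $\theta^*$, the set $A(\theta)$ is obtained from $A(\theta^*)$ by deleting points at distance exactly 1 from $\theta^*$. Since $\omega(1)=0$, the finitely many corresponding analytic branches of $\Phi$ all equal $\Phi(\theta^*)$ at $\theta^*$. The Łojasiewicz gradient inequality, applied to each branch, gives $b>0$ and $\alpha\in(0,1)$ with

$$\|g(\theta)\|\ge b|\Phi(\theta)-\Phi(\theta^*)|^\alpha$$

in a ball around $\theta^*$. While $\theta^{(t)}$ is in this ball, concavity and (7) give

$$\Delta_t^{1-\alpha}-\Delta_{t+1}^{1-\alpha}\ge(1-\alpha)\Delta_t^{-\alpha}\|g_t\|s_t\ge(1-\alpha)b\,s_t.$$

Sum from a time at which $\|\theta^{(t)}-\theta^*\|$ and $\Delta_t$ are small enough. The run then never leaves the ball and has finite length. Hence $\theta^{(t)}\to\theta^*$ and $g_t\to0$.

Suppose that $A$ and $A'$ both occur infinitely often, with $|A|\ge|A'|$, and put $v_i=x_i-\theta^*$. Then $g_A(\theta^*)=g_{A'}(\theta^*)=0$, and $\|v_i\|=1$ on the symmetric difference. Thus $\sum_{A\setminus A'}v_i=\sum_{A'\setminus A}v_i$.

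Take $t$ with $A_t=A$ and let $e=\theta^{(t)}-\theta^*\ne0$. A point with $\|v_i\|=1$ is active exactly when $2v_i^Te\ge\|e\|^2$. Therefore

$$|A\setminus A'|\,\|e\|^2\le2\sum_{A\setminus A'}v_i^Te=2\sum_{A'\setminus A}v_i^Te\le|A'\setminus A|\,\|e\|^2.$$

The last inequality is strict unless $A'\setminus A=\emptyset$. This forces $A=A'$. Q.E.D.

#### 2) Proof of item (B)

Call the data *$\mu$-regular* if every $\theta$ with $A(\theta)\ne\emptyset$ and $\|g(\theta)\|\le\mu$ satisfies

(R1) $\big|\|x_i-\theta\|-1\big|>\mu$ for all $i$, and

(R2) all eigenvalues of $H(\theta)$ have modulus greater than $\mu$.

The covering argument below is in the spirit of Yomdin's quantitative Sard theorem [14].

*Lemma 3:* Let $0<\eta<1$. With probability at least $1-\eta$, $\sigma$-perturbed data are $\mu$-regular for

$$\mu=\eta^6\Big(\frac\sigma{CN}\Big)^{20l}.\tag{8}$$

*Proof:* Put $\phi(r)=ru(r^2)$, so that $\phi'(r)=u(r^2)(1-\chi(r^2))$. Let $r_0\in(0,1)$ solve $\chi(r_0^2)=1$ if $\kappa>1$, and let $r_0=1$ otherwise. Since $\chi'\ge2/\gamma$,

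$$|\phi'(r)|\ge c|r-r_0|,\qquad0\le r\le1.\tag{9}$$

Let $0<\rho\le\tau$ be small, let $\mu=\rho^2$, and put $Q=(C_0N/\sigma)^l$ with a large constant $C_0$. Suppose that $\theta$ violates $\mu$-regularity. Call an active index $j$ a *pivot* if $\|x_j-\theta\|$ differs by more than $\tau$ from both $r_0$ and 1. We bound the probabilities of three cases, using Propositions A1 and A2 of the Appendix.

*Case 1: $A(\theta)=\{j\}$.* Then $\|x_j-\theta\|\le L\mu$, so (R2) holds, and so does (R1) for $i=j$. Hence some other point is within $C\mu$ of the unit sphere around $x_j$. The probability is at most $CN^2\mu/\sigma\le Q^2\tau$.

*Case 2: at least two points are active, and there is no pivot.* Each active point has distance from $\theta$ within $\tau$ of some $r_i\in\{r_0,1\}$.

If at least $l+1$ points are active, fix $l+1$ of them and their radii, and condition on the first point. Then $\theta$ lies in one of $C^l\tau^{1-l}$ balls of radius $\tau$. For each ball, the other $l$ points must lie within $2\tau$ of given spheres. The probability is at most $(C/\sigma)^l\tau$.

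If at most $l$ points are active, fix them and their radii. The inequality $\|g(\theta)\|\le\mu$ places $\theta$ within $C\tau$ of $\bar x=\sum u(r_i^2)x_i/\sum u(r_i^2)$. For an active $i$, the vector $x_i-\bar x$ is an isotropic Gaussian with standard deviation at least $\sigma u^{min}/2$. Its norm is within $C\tau$ of $r_i$ with probability at most $C\tau/\sigma$.

There are at most $2(2N)^{l+1}$ choices of indices and radii. Case 2 thus has probability at most $Q^2\tau$.

*Case 3: at least two points are active, and there is a pivot $j$.* Fix $j$ and condition on all other points. Balls have VC dimension $l+1$, so by Sauer's lemma [15] there are at most $N^{l+1}$ possibilities for $B=A(\theta)\setminus\{j\}$. Fix one.

Consider the pairs $(\theta,v)$ such that $\theta$ lies in the intersection of the unit balls around the points of $B$, the norm $\|v\|\le1$ differs by more than $\tau$ from $r_0$ and 1, and

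$$\|g_B(\theta)+\psi(v)\|\le\mu.\tag{10}$$

This set of pairs does not depend on $x_j$. In the present case $x_j=\theta+v$ for one of them.

Restrict $\theta$ to a ball of radius $\rho$. By (10), $\psi(v)$ varies by at most $CN\rho$, and so does $\phi(\|v\|)=\|\psi(v)\|$. By (9), $\|v\|$ is confined to two intervals of length $CN\rho/\tau$. Split the pairs into at most $CN/\tau$ *classes*, in each of which $\|v\|$ varies by at most $\rho$. Within a class, $v=\psi(v)/u(\|v\|^2)$ varies by at most $CN\rho$. So does $x=\theta+v$.

If (R1) fails, it fails for some $i\ne j$. Then $\theta$ lies in one of $NC^l\rho^{1-l}$ balls of radius $\rho$. The probability is at most

$$NC^l\rho^{1-l}\cdot\frac{CN}\tau\cdot\Big(\frac{CN\rho}\sigma\Big)^l\le\frac{QN^2\rho}{2\tau^2}.$$

If (R2) fails, cover the range of $\theta$ by $(3/\rho)^l$ balls of radius $\rho$. In each class that contains a violating pair, choose one such pair $(\theta,v)$. Choose also a unit vector $e$ with $\|He\|\le\mu$, where $H=H_B(\theta)+D\psi(v)$. For the differences $\Delta\theta,\Delta x$ to any other pair of the class, Taylor's formula and (10) give

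$$\|-H\Delta\theta+D\psi(v)\Delta x\|\le CN^2\rho^2.$$

Multiplying by $e^T$ yields $|(D\psi(v)e)^T\Delta x|\le CN^2\rho^2$. By (5) and (9), $\|D\psi(v)e\|\ge c\tau$. The points $x$ of the class therefore lie in a slab of width $CN^2\rho^2/\tau$. The probability is at most

$$\Big(\frac3\rho\Big)^l\cdot\frac{CN}\tau\cdot\Big(\frac{CN\rho}\sigma\Big)^{l-1}\frac{CN^2\rho^2}{\tau\sigma}\le\frac{QN^2\rho}{2\tau^2}.$$

Summing over $j$ and $B$, Case 3 has probability at most $N^{l+4}Q\rho/\tau^2\le Q^6\rho/\tau^2$.

Take $\tau=\eta/(3Q^2)$ and $\rho=\eta\tau^2/(3Q^6)$. The three bounds add up to $\eta$, and $\mu=\eta^6/(729Q^{20})$. Regularity persists when $\mu$ is decreased, so (8) follows. Q.E.D.

#### 3) Proof of item (C)

*Lemma 4:* Let the data be $\mu$-regular, $\mu\le1$. Every run converges linearly to a regular fixed point. For $0<\varepsilon\le1/2$, at most $C(N/\mu)^6\ln(N/\varepsilon)$ of its steps are longer than $\varepsilon$.

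*Proof:* Put $\delta=\mu/(8LN)$ and call $t$ *quiet* if $\|g_t\|\le\mu\delta/(2L)$. By (6) and (7), at most $C(N/\mu)^4$ times are not quiet.

Let $t$ be quiet. On the closed ball of radius $4\delta$ around $\theta^{(t)}$, the active set is constant and $H$ differs from $H(\theta^{(t)})$ by at most $\mu/2$. Hence $y\mapsto y+H(\theta^{(t)})^{-1}g(y)$ maps this ball into itself with Lipschitz constant $1/2$. So $g$ has a unique zero $z_t$ there. This zero is a regular fixed point, and

$$\|\theta^{(t)}-z_t\|\le2\|g_t\|/\mu\le\delta.\tag{11}$$

Also $s_t\le L\|g_t\|\le\delta$. By uniqueness, $z_t$ is a single point $z$ throughout any block of consecutive quiet times.

In such a block put $a_t=\Phi_t-\Phi(z)$ and $\beta=\mu^2/(8LN^2)$. Taylor's formula and (11) give $|a_t|\le4LN\|g_t\|^2/\mu^2$. Thus, by (7),

$$a_{t+1}-a_t\ge2\beta|a_t|.\tag{12}$$

If $s_t>\varepsilon$, then also $a_{t+1}-a_t\ge\varepsilon^2/L$, and hence $a_{t+1}-a_t\ge\beta(|a_t|+\varepsilon^2)$. The quantity

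$$\int_0^{a_t}\frac{da}{|a|+\varepsilon^2}$$

therefore grows by at least $\beta/2$ at each such step. It never decreases, and its modulus is at most $\ln(1+\gamma N/\varepsilon^2)$. A block thus contains at most $C(N/\mu)^2\ln(N/\varepsilon)$ such steps. Multiplying by the number of blocks gives the stated bound.

The last block is infinite. In it $g_t\to0$, so $\theta^{(t)}\to z$ and $a_t\le0$. By (12), $|a_t|$ decays geometrically. By (7) and (11), $\|\theta^{(t)}-z\|^2\le4N|a_t|/\mu^2$. Q.E.D.

The next lemma uses the stable manifold argument of [9], in the form for maps that are only almost everywhere locally invertible (cf. [10]).

*Lemma 5:* For almost every pair $(X,\theta^{(0)})$, if $|A_t|>l$ for all $t$, then the run converges to a regular minimum.

*Proof:* Letting $\eta\to0$ in Lemma 3 shows that almost every $X$ is $\mu$-regular for some $\mu>0$. For such $X$, all limits are regular fixed points. We may also assume that any $l+1$ data points are affinely independent.

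For a fixed active set $A$ with $|A|>l$, the determinant of $DM(\theta)$ is an analytic function of the vectors $v_i=x_i-\theta$, $i\in A$, on a product of open unit balls. By (5), it is positive when $l+1$ of the $v_i$ form a regular simplex centered at 0 and the others vanish. It is therefore nonzero almost everywhere.

By Fubini's theorem, for almost every $X$ the map $M$ is a local diffeomorphism at almost every point of $\Omega=\{\theta:|A(\theta)|>l\}$. Preimages of null sets under $M|_\Omega$ are then null.

Let $z\in\Omega$ be a regular fixed point that is not a minimum. Its vectors $v_i$ span $\mathbb R^l$, so $DM(z)\succ0$. No eigenvalue of $DM(z)$ equals 1, and at least one exceeds 1. By the stable manifold theorem [16], the points whose orbits stay in a small neighborhood of $z$ lie in a submanifold of dimension less than $l$.

Regular fixed points are isolated, hence countable. Every exceptional start lies in an iterated preimage under $M|_\Omega$ of one of these submanifolds. The exceptional starts thus form a null set. Q.E.D.

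#### 4) Proof of item (D)

The first step of the next proof is the dimension count behind Sontag's theorem on $2r+1$ experiments [17].

*Lemma 6:* Let $\Xi\subset\mathbb R^D$ be open and let $F:\mathbb R^l\times\Xi\to\mathbb R^D$ be analytic. Suppose that $a^TF(\cdot,\xi)$ is nonconstant for all $a\ne0$ and $\xi\in\Xi$. Split the data as $X=(Y,Y')$, where $Y$ consists of $n\ge2D$ points, and let $\mathcal N$ be a null set of pairs $(Y',\xi)$. Then, for almost every $X$, no solution $\xi$ of

$$S(X,\xi):=\sum_iF(x_i,\xi)=0$$

has $(Y',\xi)\in\mathcal N$.

*Proof:* Suppose that $\partial_YS$ is not surjective at some $\xi$. Then, for some unit vector $a$, all points $y_1,\dots,y_n$ of $Y$ are critical points of $f=a^TF(\cdot,\xi)$. As $f$ is analytic and nonconstant, there are multi-indices $\alpha_i$ with

$$\partial^{\alpha_i}f(y_i)=0,\qquad\nabla\partial^{\alpha_i}f(y_i)\ne0,\qquad i=1,\dots,n.$$

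For fixed multi-indices, these conditions define a manifold of triples $(\xi,a,Y)$ of dimension $2D-1+nl-n<nl$. Its projection to $Y$ is null, and there are countably many such manifolds. Hence, for almost every $Y$, the derivative $\partial_YS$ is surjective at every $\xi$.

Let $Z$ be the set of $(X,\xi)$ at which $S=0$ and $\partial_YS$ is surjective. It is a manifold of dimension $Nl$. The projection $Z\to(Y',\xi)$ is a submersion, because any variation of $(Y',\xi)$ can be compensated by a variation of $Y$. So the preimage of $\mathcal N$ is null in $Z$. The projection $Z\to X$ is a smooth map between manifolds of equal dimension, and it carries this preimage to a null set. Q.E.D.

To apply this to (2), fix which centers coincide. Let $c_1,\dots,c_{m'}$ be the distinct ones, with multiplicities $n_j$. Coincident centers have equal $\gamma_j$. Let $\Xi$ be the set of $\xi=(c_j,\gamma_j)_{j\le m'}$ with distinct $c_j$ and positive $\gamma_j$. Then (2) reads $S=0$ for

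$$F(x,\xi)=\big(w_j(x)^2(x-c_j),\ w_j(x)(d_j(x)-\gamma_j)\big)_{j\le m'}.$$

*Lemma 7:* This $F$ satisfies the hypotheses of Lemma 6, with $D=m'(l+1)$.

*Proof:* We have $w_j=\prod_{k\ne j}d_k\big/\sum_in_i\prod_{k\ne i}d_k$. The denominator never vanishes, so $F$ is analytic. Suppose that

$$\sum_jw_j^2\,b_j^T(x-c_j)+\sum_ja_jw_j(d_j-\gamma_j)\equiv a_0.$$

Dividing by $\|x\|^2$ and letting $\|x\|\to\infty$ gives $\sum_ja_j=0$. Setting $x=c_j$ gives $a_j=-a_0n_j/\gamma_j$. Together these force $a_0=0$ and all $a_j=0$. The gradient of the remaining sum at $c_j$ is $b_j/n_j^2$, so all $b_j=0$. Q.E.D.

We can now state the convergence theorems. The first concerns fixed parameters and arbitrary starting points.

*Theorem 1:* Fix $p,\gamma,\lambda$ with $R^2>0$.

(a) For every data set and every run, $(\mathbf u^{(t)},\theta^{(t)})$ converges and the active set is eventually constant.

(b) Let the data be $\sigma$-perturbed and let $\mu$ be given by (8). With probability at least $1-\eta$, the following hold simultaneously for all runs and all $\varepsilon\in(0,1/2]$. The run converges linearly to a regular fixed point, and at most $C(N/\mu)^6\ln(N/\varepsilon)$ of its steps are longer than $\varepsilon R$. Moreover, every regular minimum has convergence factor at most $1-\mu/N$.

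(c) Let $N\ge2$. Every run converges to a strict local minimum, for almost every data set, if and only if $\kappa\le1$. In that case all convergence factors are less than $\kappa$.

*Proof:* Part (a) follows from Lemma 2. Part (b) follows from Lemmas 3 and 4, together with (R2) and $W\le N$.

For (c), all limits are regular for almost every data set. At a regular fixed point all active points have $\chi<\kappa$, so $DM\prec\kappa I$ by (5). If $\kappa\le1$, this gives $H\succ0$.

If $\kappa>1$, take two points at distance $2r$ with $r<R$ and $\chi(r^2)>1$, and place all other points far away. Such data form an open set. The midpoint of the two points is a fixed point at which $H$ has a negative eigenvalue. Q.E.D.

*Remark 1:* The inequality $\kappa<1$ appears in [1, Remark 5], as a condition for an active set to have at most one fixed point.

The second theorem concerns the algorithm as specified, and it has no restriction on $\kappa$. It uses the following condition on a run.

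*Assumption 1:* (i) More than $l$ points are active at every iteration. (ii) At least $2m(l+1)$ data points are at distance greater than $R$ from all iterates and from their limit.

*Theorem 2:* Fix $N,l,m,p$ and $K$. For almost every data set, the following holds for every initialization (2), (3). Each cluster whose run satisfies Assumption 1 converges linearly to a regular minimum. If all $m$ runs satisfy it, then $(U^{(t)},\Theta^{(t)})$ converges linearly to a strict local minimum of $J_{SPCM}$.

*Proof:* Fix the pattern of coincident centers, a cluster $j$, and a splitting $X=(Y,Y')$ in which $Y$ has $2m(l+1)$ points. There are finitely many such choices.

For a pair $(Y',\xi)$, run SPCM on the data $Y'$ alone, starting at $c_j$, with parameter $\gamma_j$ and with $\lambda$ given by (3). Let $\mathcal N$ be the set of pairs for which this run always has more than $l$ active points and does not converge to a regular minimum.

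The iterates and their limit are Borel functions of $(Y',\xi)$, so $\mathcal N$ is a Borel set. By Lemma 5, each section of $\mathcal N$ with $\gamma_1,\dots,\gamma_{m'}$ fixed is null. Hence $\mathcal N$ is null. By Lemmas 6 and 7, for almost every $X$ no solution of (2) has $(Y',\xi)\in\mathcal N$.

Now take an $X$ outside all these exceptional sets, and a run satisfying Assumption 1. Choose $Y$ among the points in (ii). Deleting $Y$, while keeping the start and the parameters, leaves the run unchanged. Its limit is therefore a regular minimum for $Y'$. The points of $Y$ are farther than $R$ from the limit, so it is also a regular minimum for $X$.

The last assertion holds because (1) is a sum of $m$ costs in separate variables. Q.E.D.

*Remark 2:* Condition (ii) cannot simply be dropped. Let $l=m=1$, $N=2$, $p=0.5$ and $K=0.8$. For any two distinct points, SPCM starts and stays at their midpoint. Both points are active, since their squared distance from it is $\gamma<R^2\approx1.06\gamma$. As $\chi(\gamma)\ge2$, the midpoint is not a minimum. The same example with $\lambda=0$ contradicts the local minimality asserted for PCM$_2$ in [1, Theorem 3].

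### A. Fulfilling Assumption 1

For large samples, Assumption 1 holds automatically. The density may be symmetric and may have degenerate critical points, and FCM need not find a global minimum.

*Theorem 3:* Fix $m,p$ and $K$. Let $x_1,x_2,\dots$ be independent, with a common density that is positive almost everywhere on $\mathbb R^l$ and has a finite fifth moment. With probability one there is an $N_0$ such that, for every $N\ge N_0$ and every initialization (2), (3), SPCM applied to $x_1,\dots,x_N$ converges linearly to a strict local minimum of $J_{SPCM}$.

*Proof:* Almost surely the sample avoids the null set of Theorem 2 for every $N$. It remains to verify Assumption 1. In this proof constants may depend on the density and on $m,p,K$, but not on $N$ or on the solution of (2).

Let $P_N$ denote the sample average. Almost surely $P_N(1+\|x\|)^5\le C$ for large $N$, and the empirical masses of balls converge uniformly to their probabilities [15]. Choose $b$ and $\epsilon$ so that the ball $\|x\|\le b$ has probability at least $4/5$ and every ball of radius $\epsilon$ has probability at most $1/(5m)$. For large $N$, at least half of the points then have norm at most $b$ and distance at least $\epsilon$ from all centers. Call these points *central*.

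We first bound the FCM output. With sums over all $m$ centers, put

$$h=\Big(\sum_kd_k^{-1}\Big)^{-1}=w_jd_j=\sum_kw_k^2d_k,\qquad\text{so that}\qquad\frac{\min_kd_k}m\le h\le\min_kd_k.$$

By (2), $c_k$ minimizes $y\mapsto P_N(w_k^2\|x-y\|^2)$. Comparing with $y=0$ gives $P_Nh\le P_N\|x\|^2\le C$. The central points then show that some center has norm at most $C$. Hence $h\le C(1+\|x\|)^2$.

It follows that

$$w_j(x)\le\frac{C(1+\|x\|)^2}{(1+\|c_j\|)^2}\ \text{ for all }x,\qquad w_j(x)\ge\frac c{(1+\|c_j\|)^2}\ \text{ for central }x.$$

For the upper bound, use $w_j\le1$ when $1+\|c_j\|\le2(1+\|x\|)$, and $w_j=h/d_j$ otherwise. For the lower bound, use $h\ge\epsilon^2/m$. Therefore

$$\|c_j\|\le\frac{P_N(w_j^2\|x\|)}{P_Nw_j^2}\le CP_N(1+\|x\|)^5\le C,\qquad\gamma_j=\frac{P_Nh}{P_Nw_j}\in[c,C].$$

By (3), the values of $R$ and $u^{min}$ for every cluster also lie in a fixed interval $[c,C]$.

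Since the density is positive, the ball of radius $R/2$ around $c_j$ contains at least $cN$ points. As $\omega(d)\ge u^{min}(R^2-d)$, we obtain $\Phi_0\ge cN$. By (6) and (7), $|A_t|\ge cN$ for all $t$, which proves (i) for large $N$.

A ball of bounded radius that holds a fixed fraction of the sample must lie in a fixed bounded region. So all the balls of radius $R$ around the iterates and their limit lie in one such region. A positive fraction of the sample lies outside it, which proves (ii). Q.E.D.

## IV. On the convergence rate in high dimension

For $\kappa<1$, Theorem 1(c) bounds the convergence factor away from 1, independently of the dimension. For $\kappa>1$, which includes the recommended parameters, the exponential dependence on $l$ in Theorem 1(b) is necessary.

*Theorem 4:* Let $\kappa>1$. For every large $l$ there are $N\le Cl^{18}$ means in $\mathbb R^l$ with the following property. For $\sigma=l^{-30}$, with probability at least $1/2$ the $\sigma$-perturbed data have a regular minimum with convergence factor at least $1-2^{-l/2}$.

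*Proof:* We construct exponentially many active sets, each close to having a degenerate fixed point. Take $R=1$, $k=l-1$ and $n=l^6$, so that $\sigma=n^{-5}$. Write $\theta=(a,y)\in\mathbb R\times\mathbb R^k$.

*Step 1: the means.* Let $\zeta_1,\dots,\zeta_\nu$ be given by Proposition A3. Take $n$ copies of each *core* point $(\zeta_i,0)$, and the $2k$ *satellites* $(0,\pm e_j)$. For $s\in\{\pm1\}^k$, let $B_s$ consist of the core and the satellites $(0,s_je_j)$. Put $G_s=g_{B_s}/n$.

Allow each point to move by at most $l^{-4}$, and let $\|\theta\|\le c$. The derivatives of $G_s$ in $(\theta,X)$ up to order three have norms at most $C$. As a function of $\theta$, $G_s$ is $O(l^{-4})$-close in $C^2$ to $G_0(\theta)=\sum_i\psi((\zeta_i,0)-\theta)$.

On the axis $y=0$ we have $G_0=(f_0(a),0)$, where $f_0(a)=\sum_i\phi(\zeta_i-a)$ satisfies $f_0(0)=f_0'(0)=0<f_0''(0)$. There $DG_0$ is block diagonal, with $y$-block $\preceq-cI$.

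By the implicit function theorem, the $y$-component of $G_s$ vanishes on a graph $y=y_s(a,X)=O(l^{-4})$. On this graph the $a$-component is a function $f_s(a,X)$ that is $O(l^{-4})$-close to $f_0$ in $C^2$. It is uniformly convex in $a$ near 0, and it attains its minimum $b_s(X)$ at some $a=O(l^{-4})$.

The first two derivatives of $b_s$ have norms at most $C$. By implicit differentiation and (5), the derivative of $b_s$ in the first coordinate of a point of $B_s$ is

$$\frac{\phi'(\zeta_i)+O(l^{-4})}n\ \text{ for a core point},\qquad\frac{u^{min}+O(l^{-4})}n\ \text{ for a satellite}.\tag{13}$$

Before any point is moved, $b_s=O(k/n)=O(l^{-5})$, and by symmetry this value is the same for all $s$. By (13), shifting all copies of $\zeta_1$ along the axis by $O(l^{-5})$ makes every $b_s$ zero. The resulting configuration $\bar X$ gives the means.

*Step 2: some $b_s$ is very small.* Let $X=\bar X+Z$ and $\delta=2^{-k}\sigma$. Define the events

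$$E_s=\{\|Z\|\le2n\sigma,\ -\delta\le b_s(X)<0\}.$$

For $\|Z\|\le2n\sigma$ we have $b_s(X)=\nabla b_s(\bar X)^TZ+O(\sigma/n^3)$, and $\|\nabla b_s(\bar X)\|\ge c/n$.

The vector $Z$ has at most $n^2/4$ coordinates. So, with probability at least $3/4$, its component orthogonal to $\nabla b_s(\bar X)$ has norm at most $n\sigma$. As the remaining component runs over $[-\sigma,\sigma]$, the value $b_s$ then passes from below $-\delta$ to above 0, with slope at most $C$. Thus $P(E_s)\ge c2^{-k}$.

If $s\ne s'$, each of $B_s,B_{s'}$ has a satellite that the other lacks. Condition on everything except the first coordinates of these two satellites. Then (13) gives $P(E_s\cap E_{s'})\le Cn^24^{-k}$. In the same way, $P(E_s)\le Cn2^{-k}$. By the Cauchy–Schwarz inequality,

$$P\Big(\bigcup_sE_s\Big)\ge\frac{\big(\sum_sP(E_s)\big)^2}{\sum_{s,s'}P(E_s\cap E_{s'})}\ge\frac c{n^2}.$$

*Step 3: the slow minimum.* On $E_s$, the function $f_s$ has a zero $a=O(l^{-4})$ with $-C\sqrt\delta\le\partial_af_s<0$. The point $z=(a,y)$, with $y=y_s(a,X)$, is the weighted mean of $B_s$. Hence $s_jy_j\ge c/n=cl^{-6}$ for every $j$.

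The squared distance from $z$ to the perturbed satellite $(0,\pm e_j)$ is $1\mp2y_j+O(l^{-8})$. So $A(z)=B_s$, and $z$ lies on no sphere.

The $y$-block of $H(z)/n$ is positive definite, and its Schur complement is $-\partial_af_s\in(0,C\sqrt\delta]$. Thus $z$ is a regular minimum. Since $W(z)\ge cn$, its convergence factor is at least $1-C\sqrt\delta\ge1-2^{-l/2}$.

Finally, take $Cn^2$ translates of $\bar X$, spaced 10 apart. By independence, one of the events $E_s$ occurs in some translate with probability at least $3/4$. With probability tending to 1, no point is displaced by more than 1, and then the other translates are inactive at $z$. Q.E.D.

## V. Conclusion

The limit of SPCM need not be a local minimum. For almost every data set satisfying Assumption 1, however, the algorithm as specified converges linearly to a strict one. For large samples from a positive density with a finite fifth moment, that assumption is automatic. For fixed parameters, an explicit rate has been obtained, and the threshold $\kappa=1$ separates dimension-free from exponentially slow local convergence.

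Two questions are not settled here. One is whether Assumption 1(i) can be removed. The other is whether Theorem 3 holds for PCM$_2$, where no point is ever inactive and the argument of item (D) is unavailable.

## Appendix

*Proposition A1:* Let $x$ be Gaussian in $\mathbb R^l$ with covariance $\sigma^2I$. It lies within $\tau$ of a given sphere with probability at most $C\tau/\sigma$. It lies in a given set of diameter $d$ with probability at most $(d/\sigma)^l$. If that set is contained in a slab of width $w$, the probability is at most $(d/\sigma)^{l-1}w/\sigma$.

*Proof:* For any center $a$, the law of $\|x-a\|/\sigma$ is a noncentral chi law, which is a Poisson mixture of central chi laws. The chi density with $2q+1$ degrees of freedom has maximum $\sqrt2\,q^qe^{-q}/\Gamma(q+\frac12)$. By Stirling's formula this is bounded over $q=0,\frac12,1,\dots$, which proves the first claim. For the others, enclose the set in a rectangular box, with one axis normal to the slab. Q.E.D.

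*Proposition A2:* Let $0<\tau,r\le1$. A unit ball in $\mathbb R^l$ can be covered by $(3/\tau)^l$ balls of radius $\tau$. The $\tau$-neighborhood of a sphere of radius $r$ can be covered by $C^l\tau^{1-l}$ such balls.

*Proof:* Take a maximal $\tau$-separated subset. The balls of radius $\tau/2$ around its points are disjoint. In the first case they lie in a ball of radius $3/2$. In the second they lie in a shell whose volume is at most $3\tau l(5/2)^{l-1}$ times that of the unit ball. Comparing volumes gives both bounds. Q.E.D.

*Proposition A3:* Let $R=1$, $\kappa>1$ and $\phi(r)=ru(r^2)$ on $(-1,1)$. There are $\zeta_1,\dots,\zeta_\nu\in(-1,1)$ with $\phi'(\zeta_1)>0$ and

$$\sum_i\phi(\zeta_i)=\sum_i\phi'(\zeta_i)=0<\sum_i\phi''(\zeta_i).$$

*Proof:* The function $\phi$ is odd and $\phi'(0)>0$. So $\phi''=\Lambda(\phi)$ near 0, with $\Lambda$ odd and analytic. If $\Lambda$ were linear, $\phi$ would extend to an entire function. But the analytic branch of $u$ continues along the real axis up to the finite value of $d$ at which the denominator in (4) vanishes, and there $\phi'\to-\infty$.

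Hence $\Lambda$ is not linear, and $2\Lambda(y)+\Lambda(-2y)>0$ for some small $y$ of suitable sign. Choose $\zeta_1,\zeta_2,\zeta_3$ near 0 with $\phi$-values $y,y,-2y$. They satisfy all the requirements, except that the sum of $\phi'$ is positive.

Adding pairs $\pm\zeta$ does not change the sums of the odd functions $\phi$ and $\phi''$. On $(r_0,1)$ the function $\phi'$ is negative, and it tends to 0 at $r_0$. A suitable number of pairs, with a suitable $\zeta\in(r_0,1)$, therefore makes the sum of $\phi'$ vanish. Q.E.D.
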